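# An inertial method for systems of variational inequalities at critical step sizes: an exact convergence criterion and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jabeen, Macías, Macías-Díaz and Ullah proved strong convergence of an inertial method for a system of general quasi-variational inequalities when the Lipschitz bounds $\theta_1,\theta_2$ of its two projection mappings are below one. We study the critical case $\theta_1\theta_2=1$, with arbitrary relaxation and inertial parameters in $[0,1]$. A scalar recursion in these parameters defines numbers $\sigma_n$. On solvable problems the method converges weakly if $\sigma_n\to\infty$, and its residual from a natural start is $O(1/\sigma_n)$. This follows from an extension of the Baillon–Bruck bound to cyclic systems in normed spaces. For variational inequalities on a fixed set, with condition numbers greater than one, the condition $\sigma_n\to\infty$ is also necessary. In that setting the constants determine two angles. If the angles differ, the worst-case error is exponentially small in $\sigma_n^2$. If they coincide, the residual bound is asymptotically sharp within a factor of two, and there is a uniquely solvable problem on which no choice of parameters gives strong convergence.

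2020 *Mathematics Subject Classification.* 47J20, 47J26, 47H09, 65K15.

*Key words and phrases.* Inertial iterative method, system of variational inequalities, nonexpansive mapping, asymptotic regularity, lower bound.

## 1. Introduction

Systems of variational inequalities are commonly solved by writing them as coupled fixed-point equations $x=F_1y$, $y=F_2x$, where each $F_i$ is a forward step followed by a projection. Huang and Noor [10] used this approach for relaxed cocoercive mappings. Jabeen et al. [12] treated general quasi-variational systems by a method with relaxation parameters $\alpha_n$ and an inertial point $(1-\Theta_n)y_n+\Theta_ny_{n-1}$. Their step-size conditions make both $F_i$ contractions, and a summability hypothesis makes the inertial term a perturbation. Their analysis leaves open what happens when contractivity is lost, and what the inertial term then contributes.

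Without inertia, the relevant theory is that of the Krasnosel'skii–Mann iteration of a nonexpansive mapping. This iteration converges weakly in a Hilbert space if a fixed point exists and $\sum\alpha_n(1-\alpha_n)=\infty$; see Reich [15]. Baillon and Bruck [1] conjectured a residual bound of order $(\sum\alpha_k(1-\alpha_k))^{-1/2}$ in every normed space, and proved it for constant parameters. Cominetti, Soto and Vaisman [6] proved the conjecture with the constant $1/\sqrt\pi$, which Bravo and Cominetti [4] showed to be optimal.

For methods with memory, Bravo, Champion and Cominetti [3] give recursive bounds through optimal transport. Sufficient conditions for convergence of mean-value and inertial iterations are given by Combettes and Glaudin [5] and by Maulén, Fierro and Peypouquet [14]. Cortild and Peypouquet [7] test such conditions on plane rotations. We know of no necessary and sufficient condition, and no sharp explicit rate, that covers arbitrary sequences $\alpha_n,\Theta_n\in[0,1]$.

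In this paper we obtain both. We observe that the method of [12] is a relaxation method without memory, in which each equation has its own parameters. For such methods, with any number of cyclically coupled equations, we extend the bound of [6] with the same constant (Theorem 1). Applied at critical step sizes, this gives a sufficient condition for weak convergence (Theorem 2). For a fixed constraint set and condition numbers greater than one, Theorems 3–5 show that the condition is necessary, give matching lower bounds, and decide when strong convergence survives.

The use of two independent random walks comes from [6]. We combine it with the reflection argument of Karlin and McGregor [13] and with the method of real zeros used by Harper [9].

## 2. Preliminaries

Let $H$ be a real Hilbert space, and let $\Pi_C$ denote the projection onto a nonempty closed convex set $C$.

**Definition 1.** A mapping $T:H\to H$ is *relaxed $(\xi,r)$-cocoercive* if
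$$\langle Tx-Ty,x-y\rangle\ge-\xi\|Tx-Ty\|^2+r\|x-y\|^2,\qquad x,y\in H.$$
If $T$ is also $\eta$-Lipschitz, the left side is at least $\mu\|x-y\|^2$, where $\mu=r-\xi\eta^2$.

**Assumption 1.** The mappings $T_1,T_2,\eth$ are relaxed $(\xi_i,r_i)$-cocoercive and $\eta_i$-Lipschitz, for $i=1,2,3$ respectively. The sets $C(x)$ are nonempty, closed and convex, and
$$\|\Pi_{C(x)}w-\Pi_{C(y)}w\|\le\upsilon\|x-y\|,\qquad x,y,w\in H.$$

These are the hypotheses of [12]. There $T_i$ and $C$ have a second argument, but the Lipschitz inequalities in the first argument are used with arbitrary second arguments. This forces independence of the second argument, so we omit it.

For $\rho_1,\rho_2>0$, put $F_ix=\Pi_{C(x)}[\eth x-\rho_iT_ix]$. We consider the system of general quasi-variational inequalities in its fixed-point form
$$x^*=F_1y^*,\qquad y^*=F_2x^*.\tag{1}$$
Write $\eth-\rho_iT_i=(\eth-I)+(I-\rho_iT_i)$ and $\mu_i=r_i-\xi_i\eta_i^2$. The triangle inequality shows that $F_i$ is $\theta_i$-Lipschitz, where
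$$\theta_i=\kappa+\sqrt{1-2\rho_i\mu_i+\rho_i^2\eta_i^2},\qquad \kappa=\sqrt{1-2\mu_3+\eta_3^2}+\upsilon .$$
The conditions of [12, Theorem 1] give $\theta_1<1$ and $\theta_2<1$. We call the step sizes *critical* if $\theta_1\theta_2=1$.

Our lower bounds hold already in the following special case. Let $\eth=I$ and $C(x)=C$, and take $\kappa=0$. Then (1) asks for $x^*,y^*\in C$ such that
$$\langle\rho_1T_1y^*+x^*-y^*,x-x^*\rangle\ge0,\qquad\langle\rho_2T_2x^*+y^*-x^*,x-y^*\rangle\ge0,\qquad x\in C.\tag{2}$$
Fix $\xi_i,r_i,\eta_i,\rho_i$ with $0<\mu_i<\eta_i$ for $i=1,2$. Let $\mathcal P$ be the class of all problems (2) with these constants, in all Hilbert spaces. Define $\phi_i\in(0,\pi)$ by
$$\theta_i\cos\phi_i=1-\rho_i\mu_i,\qquad\theta_i\sin\phi_i=\rho_i\sqrt{\eta_i^2-\mu_i^2}.$$
For this class, [12, Theorem 5] requires $\rho_i<2\mu_i/\eta_i^2$. The endpoints $\rho_i=2\mu_i/\eta_i^2$ are critical, and there $\sin(\phi_i/2)=\mu_i/\eta_i$. Thus, at the endpoints, $\phi_1=\phi_2$ means that the condition numbers $\eta_i/\mu_i$ agree.

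**Lemma 1.** *Let $J$ be a linear isometry of $H$ with $J^2=-I$, and let $b\in H$. The mapping $T_i$ defined by*
$$x-\rho_iT_ix=\theta_i(\cos\phi_i\,x+\sin\phi_i\,Jx)+b$$
*is relaxed $(\xi_i,r_i)$-cocoercive and $\eta_i$-Lipschitz.*

*Proof.* Its linear part is $L=\mu_iI-\sqrt{\eta_i^2-\mu_i^2}\,J$, and $J^*=-J$. Hence $\|Lx\|=\eta_i\|x\|$ and $\langle Lx,x\rangle=\mu_i\|x\|^2=-\xi_i\|Lx\|^2+r_i\|x\|^2$. □

We also need two known results.

**Lemma 2** (Browder and Opial; see [2])**.** *Let $S:H\to H$ be nonexpansive and have a fixed point. Suppose that $u_t-Su_t\to0$ and that $\|u_t-p\|$ converges for every fixed point $p$. Then $u_t$ converges weakly to a fixed point.*

**Lemma 3** (Hundal [11])**.** *There are closed convex sets $A,B\subset\ell^2$ with $A\cap B=\{0\}$, and a point $g_0$, such that $(\Pi_A\Pi_B)^kg_0$ does not converge in norm.*

## 3. Iterative methods

**Algorithm 1** ([12])**.** Given $x_1,y_0,y_1$ and $\alpha_n,\Theta_n\in[0,1]$, compute for $n\ge1$
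$$\omega_n=(1-\Theta_n)y_n+\Theta_ny_{n-1},\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nF_1\omega_n,\qquad y_{n+1}=F_2x_{n+1}.$$

We call the start *standard* if $y_0=y_1=F_2x_1$. Then $y_n=F_2x_n$ for all $n\ge1$, so the residual of (1) is $\|x_n-F_1y_n\|$.

Define polynomials by $P_0=P_1=1$ and
$$P_{n+1}(z)=(1-\alpha_n)P_n(z)+\alpha_nz\big[(1-\Theta_n)P_n(z)+\Theta_nP_{n-1}(z)\big].\tag{3}$$
If $F_1,F_2$ are linear and the start is standard, then
$$x_n=P_n(F_1F_2)\,x_1.\tag{4}$$

The coefficients of $P_n$ form a probability distribution. Let $\tau_n$ be its mean and $\sigma_n^2$ its variance. Put $\nu_n=\tau_n-\tau_{n-1}$ and $\delta_n=\sigma_n^2-\sigma_{n-1}^2$. The formulas for the mean and variance of a mixture give $\nu_1=\delta_1=0$ and
$$\begin{aligned}\nu_{n+1}&=\alpha_n(1-\Theta_n\nu_n),\\ \delta_{n+1}&=\alpha_n(1-\alpha_n)(1-\Theta_n\nu_n)^2+\alpha_n\Theta_n(1-\Theta_n)\nu_n^2-\alpha_n\Theta_n\delta_n.\end{aligned}\tag{5}$$
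Thus $\sigma_n^2=\delta_1+\dots+\delta_n$ can be computed from the parameters alone.

We shall analyze a more general method. Fix $m\ge1$, and let $S_0,\dots,S_{m-1}$ be nonexpansive mappings of a normed space into itself. Consider the cyclic system
$$u_j^*=S_ju_{j+1}^*.\tag{6}$$
Here and below, mappings, points and parameters are $m$-periodic in the index $j\ge0$. Put $G=S_0S_1\cdots S_{m-1}$.

**Algorithm 2.** Given $u_{0,j}$ and $a_{t,j}\in[0,1]$, compute for $t\ge1$
$$u_{t,j}=(1-a_{t,j})u_{t-1,j}+a_{t,j}S_ju_{t-1,j+1}.$$

This includes parallel updates and sequential updates in any order. For $m=1$ it is the Krasnosel'skii–Mann iteration. We call its start *standard* if $u_{0,j}=S_ju_{0,j+1}$ for $1\le j<m$.

We attach to Algorithm 2 a random walk that runs backwards in time. From $(t,j)$ it moves to $(t-1,j+1)$ with probability $a_{t,j}$, and otherwise to $(t-1,j)$. Let $X_{t,j}$ be its position at time $0$, and put
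$$N_{t,j}=\lceil X_{t,j}/m\rceil,\qquad P_{t,j}(z)=\mathbb E\,z^{N_{t,j}},\qquad V_t=\operatorname{Var}N_{t,0}.$$
Then $P_{0,0}=1$, $P_{0,j}=z$ for $1\le j\le m$, and
$$P_{t,j}=(1-a_{t,j})P_{t-1,j}+a_{t,j}P_{t-1,j+1},\qquad P_{t,j+m}=zP_{t,j}.\tag{7}$$
Since the steps are $0$ or $1$, two walks cannot change order without meeting. Letting them move together after they meet shows that $X_{t,j}$ is stochastically nondecreasing in $j$.

**Lemma 4.** *Let $\theta_1\theta_2=1$. Algorithm 1 with a standard start is an instance of Algorithm 2 with a standard start, in which $m=2$, $G=F_1F_2$, $u_{2n-2,0}=x_n$ and $V_{2n-1}=V_{2n}=\sigma_{n+1}^2$. For an arbitrary start, the iterates follow the same recurrence from time $t=2$ onwards.*

*Proof.* The mappings $S_0=F_1(\theta_2\,\cdot)$ and $S_1=F_2/\theta_2$ are nonexpansive. Listing the components $j=0,1$, set
$$u_{2n-2}=(x_n,\omega_n/\theta_2),\qquad u_{2n-1}=(x_{n+1},y_n/\theta_2),$$
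$$a_{2n-1}=(\alpha_n,1),\qquad a_{2n}=(0,1-\Theta_{n+1}).$$
Steps $2n-1$ and $2n$ of Algorithm 2 hold whenever $y_n=F_2x_n$. This is true for $n\ge2$, and also for $n=1$ if the start is standard. With these parameters (7) reduces to (3), with $P_{2n-1,0}=P_{2n,0}=P_{n+1}$. □

## 4. Convergence analysis

We first show that the variance controls the polynomials $P_{t,j}$. For $s\le t$, let $V_{s,t}$ denote the quantity $V_t$ for the algorithm restarted at time $s$, that is, for the walk stopped at time $s$.

**Lemma 5.** *For arbitrary $a_{t,j}\in[0,1]$, the following hold.*

**i.** *Each $P_{t,j}$ has the form $\prod_k(1-p_k+p_kz)$ with $p_k\in(0,1]$. In particular, $\operatorname{Var}N_{t,j}=\sum_k p_k(1-p_k)\le\mathbb EN_{t,j}$.*

**ii.** *For real $\psi$ and $\beta=\sin(\psi/2)$, with the convention $0^0=1$,*
$$(1-\beta^2)^{2V_t}\le|P_{t,0}(e^{\mathrm i\psi})|\le e^{-2V_t\beta^2}.\tag{8}$$

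**iii.** *$V_t\le V_s+2V_{s,t}+1$ for $s\le t$. In particular, $V_{s+1}\le V_s+2$.*

*Proof.* Consider $z\ne0$ with $0\le\arg z<\pi$. We claim that the $P_{t,j}$ do not vanish there, and have continuous arguments $\chi_{t,j}$, equal to zero for $z>0$, such that
$$\chi_{t,j}\le\chi_{t,j+1},\qquad\chi_{t,j+m}=\chi_{t,j}+\arg z.\tag{9}$$
This is clear for $t=0$. If it holds at time $t-1$, then consecutive arguments differ by at most $\arg z<\pi$. The segment from $P_{t-1,j}(z)$ to $P_{t-1,j+1}(z)$ therefore avoids zero. By (7), $P_{t,j}(z)$ is nonzero and has a continuous argument in $[\chi_{t-1,j},\chi_{t-1,j+1}]$. This proves the claim.

The coefficients are real, so all zeros lie in $(-\infty,0]$. Since $P_{t,j}(1)=1$, assertion i follows.

For ii, use
$$|1-p+pe^{\mathrm i\psi}|^2=1-4p(1-p)\beta^2$$
and the inequalities $(1-\beta^2)^x\le1-x\beta^2\le e^{-x\beta^2}$ for $x\in[0,1]$.

For iii, let $\ell_j(p)$ count the factors of $P_{s,j}$ with $p_k>p$. For all but finitely many $p\in(0,1)$, the argument $\chi_{s,j}(z)$ tends to $\pi\ell_j(p)$ as $z\to1-1/p$ from the upper half-plane. Hence (9) gives $0\le\ell_j-\ell_0\le1$ almost everywhere for $0\le j\le m$. Since
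$$\operatorname{Var}N_{s,j}=\int_0^1\ell_j(p)(1-2p)\,dp,$$
we obtain $\operatorname{Var}N_{s,j}\le V_s+\frac14$. By periodicity this holds for every $j$.

Let $Y$ be the position at time $s$ of the walk from $(t,0)$, and let $f(j)=\mathbb EN_{s,j}$. The function $f$ is nondecreasing and $f(j+m)=f(j)+1$. Thus $\lceil Y/m\rceil-f(Y)+f(0)$ lies in $[0,1]$ and has variance at most $\frac14$. The law of total variance gives
$$V_t\le V_s+\tfrac14+\operatorname{Var}f(Y)\le V_s+\tfrac14+2V_{s,t}+\tfrac12 .$$
Finally, $V_{s,s+1}\le\frac14$. □

**Theorem 1.** *Let $m\ge1$ and $a_{t,j}\in[0,1]$ be arbitrary.*

**i.** *Let the $S_j$ be nonexpansive on a normed space, let $u^*$ solve (6), and put $R=\max_j\|u_{0,j}-u_j^*\|$. For a standard start, $R=\|u_{0,0}-u_0^*\|$ and*
$$\|u_{t,0}-Gu_{t,0}\|\le\frac{2R}{\sqrt{\pi(V_t+1/8)}}.\tag{10}$$
*For any start and every $j$,*
$$\max\big\{\|u_{t,0}-Gu_{t,0}\|,\ \|u_{t,j}-S_ju_{t,j+1}\|\big\}\le\frac{3R}{\sqrt{\pi(V_t+1/8)}}.\tag{11}$$

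**ii.** *Algorithm 2 converges weakly to a solution, for every solvable nonexpansive system (6) in a Hilbert space and every start, if and only if $V_t\to\infty$.*

*Proof.* By nonexpansiveness, $R_t=\max_j\|u_{t,j}-u_j^*\|$ is nonincreasing. For a standard start, $R_0=\|u_{0,0}-u_0^*\|$.

*Step 1: comparison with two walks.* For $s\le t$ and $i\le k$, put
$$\Phi(s,i;t,k)=\|u_{s,i}-S_i\cdots S_{k-1}u_{t,k}\|,$$
where an empty composition is the identity. Both points lie within $R$ of $u_i^*$, so $\Phi\le2R$. Let $c(s,i;t,k)$ be the probability that independent walks from $(s,i)$ and $(t,k)$ have no common space-time point. We prove by induction on $s+t$ that
$$\Phi(s,i;t,k)\le2R\,c(s,i;t,k).\tag{12}$$

If $i=k$ and $s=t$, then $\Phi=0$. If $i<k$ and $s=0$, then $c=1$.

If $i<k$ and $s\ge1$, expand $u_{s,i}$ and use the nonexpansiveness of $S_i$ to get
$$\Phi(s,i;t,k)\le(1-a_{s,i})\Phi(s-1,i;t,k)+a_{s,i}\Phi(s-1,i+1;t,k).$$
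The second walk cannot visit $(s,i)$, so $c$ satisfies this relation with equality.

If $i=k$ and $s<t$, expand $u_{t,k}$ to get
$$\Phi(s,i;t,k)\le(1-a_{t,k})\Phi(s,i;t-1,k)+a_{t,k}\Phi(s,i;t-1,k+1).$$
The first walk cannot visit $(t,k)$, so again $c$ satisfies the relation with equality. This proves (12).

*Step 2: reflection.* Take independent walks from $(t,i)$ and $(t,k)$, where $i<k$, with endpoints $X$ and $X'$. If they never meet, then $X'>X$. If they meet, their continuations from the first meeting point are exchangeable. Hence
$$c(t,i;t,k)=\mathbb E\operatorname{sgn}(X'-X).$$
Let $\widetilde X$ be an independent copy of $X_{t,0}$. Stochastic monotonicity, periodicity and symmetry give, for $0\le j<m$,
$$c(t,j;t,j+1)\le c(t,0;t,m)=\mathbb P(-m<\widetilde X-X_{t,0}\le m).\tag{13}$$

*Step 3: estimating the probability.* Let $q_l$ be the probability that the difference of two independent copies of $N_{t,0}$ equals $l$. By (8) and the substitution $\beta=\sin(\psi/2)$,
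$$\begin{aligned}q_0+q_1&=\frac1{2\pi}\int_{-\pi}^{\pi}(1+\cos\psi)|P_{t,0}(e^{\mathrm i\psi})|^2\,d\psi\le\frac2\pi\int_{-1}^1\sqrt{1-\beta^2}\,e^{-4V_t\beta^2}d\beta\\&\le\frac2\pi\int_{\mathbb R}e^{-(4V_t+1/2)\beta^2}d\beta=\frac1{\sqrt{\pi(V_t+1/8)}}.\end{aligned}$$
The last probability in (13) is at most $q_0+2q_1$. The Cauchy–Schwarz inequality gives $q_1\le q_0$, so $q_0+2q_1\le\frac32(q_0+q_1)$. Together with (12), this proves (11).

For a standard start, insert $m-1$ steps before time $0$, with parameter $0$ when $m\mid j$ and parameter $1$ otherwise. These steps leave the initial points unchanged, and they move the endpoint of the walk to $mN_{t,0}$. For the extended algorithm the probability in (13) equals $q_0+q_1$. This proves (10).

*Step 4: convergence.* Suppose that $V_t\to\infty$, and let $u^*$ be any solution. By (11),
$$\|u_{t,j}-u_j^*\|\le\|u_{t,j+1}-u_{j+1}^*\|+o(1)$$
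for every $j$. Going around the cycle shows that all these distances converge to $\lim R_t$. Now apply Lemma 2 to the nonexpansive mapping $(u_j)_j\mapsto(S_ju_{j+1})_j$ of $H^m$.

Conversely, take $H=\mathbb C$, let $S_0$ be multiplication by $\mathrm i$, and let the other $S_j$ be the identity. The only solution is zero. Starting from $u_{0,j}=1$, we get $|u_{t,0}|=|P_{t,0}(\mathrm i)|\ge4^{-V_t}$ by (8). Convergence to the solution therefore forces $V_t\to\infty$. □

**Remark 1.** If the $S_j$ map a convex set of diameter $D$ into itself and the start lies in that set, the same proof gives (10) with $D$ in place of $2R$. For $m=1$ we have $V_t=\sum_{s\le t}a_{s,0}(1-a_{s,0})$, which recovers the theorem of [6]. In this form the constant $1/\sqrt\pi$ cannot be lowered, by [4].

We now return to the inertial method.

**Theorem 2.** *Suppose that Assumption 1 holds, that $\theta_1\theta_2=1$, and that (1) has a solution $(x^*,y^*)$. Let $\alpha_n,\Theta_n\in[0,1]$ be arbitrary.*

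**i.** *From a standard start, Algorithm 1 satisfies*
$$\|x_n-F_1y_n\|\le\frac{2\|x_1-x^*\|}{\sqrt{\pi(\sigma_n^2+1/8)}},\qquad n\ge1.\tag{14}$$

**ii.** *If $\sigma_n\to\infty$, then $(x_n,y_n)$ converges weakly to a solution from every start.*

*Proof.* Part i follows from Lemma 4 and (10). For ii, restart Algorithm 2 at time $2$. Lemma 5 gives $V_{2,t}\to\infty$, so Theorem 1 applies. □

When the two angles differ, existence, uniqueness and strong convergence all extend to the critical step sizes.

**Theorem 3.** *Consider the class $\mathcal P$ with $\theta_1\theta_2=1$ and $\phi_1\ne\phi_2$. There is $c>0$, depending only on the constants of $\mathcal P$, such that the following hold for all $\alpha_n,\Theta_n\in[0,1]$.*

**i.** *Every problem in $\mathcal P$ has exactly one solution, and from a standard start*
$$\|x_n-x^*\|\le2e^{-c\sigma_n^2}\|x_1-x^*\|.$$
*If $\sigma_n\to\infty$, then $(x_n,y_n)$ converges strongly to the solution from every start.*

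**ii.** *There is a problem in $\mathcal P$, with $C=H=\mathbb R^2$, on which every standard start gives*
$$\|x_n-x^*\|\ge\Big(\cos\frac{\phi_1-\phi_2}2\Big)^{4\sigma_n^2}\|x_1-x^*\|,\qquad n\ge1.$$

*Proof.* Put $G=F_1F_2$. We first show that some $\gamma>0$, common to all of $\mathcal P$, satisfies
$$\|(I-G)x-(I-G)x'\|\ge\gamma\|x-x'\|,\qquad x,x'\in H.\tag{15}$$

For $x\ne x'$, let $d$, $g$ and $d'$ be the vectors $x-x'$, $\rho_i(T_ix-T_ix')$ and $F_ix-F_ix'$, each divided by $\|x-x'\|$. Firm nonexpansiveness of $\Pi_C$ gives
$$\theta_i^2-\|d'\|^2\ge2\big(\langle g,d\rangle-\rho_i\mu_i\big)+\big(\rho_i^2\eta_i^2-\|g\|^2\big)+\|d-g-d'\|^2.$$
All three terms on the right are nonnegative. So if $\|d'\|\to\theta_i$ along a sequence of problems and pairs, then $\langle d',d\rangle\to1-\rho_i\mu_i$. In other words, the angle between $d$ and $d'$ tends to $\phi_i$.

If (15) fails for every $\gamma$, there is a sequence of problems and pairs with
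$$\|(x-x')-(Gx-Gx')\|=o(\|x-x'\|).$$
Since $\theta_1\theta_2=1$, both Lipschitz bounds are attained in the limit. The angles that $F_2x-F_2x'$ makes with $x-x'$ and with $Gx-Gx'$ then tend to $\phi_2$ and $\phi_1$, respectively. But the angle between $x-x'$ and $Gx-Gx'$ tends to zero. This contradicts $\phi_1\ne\phi_2$ and proves (15).

Uniqueness follows from (15). For existence, let $x_\epsilon$ be the fixed point of the contraction $G/(1+\epsilon)$. Then $(I-G)x_\epsilon=-\epsilon x_\epsilon$ and $\epsilon\|x_\epsilon\|\le\|G0\|$. By (15), $\gamma\|x_\epsilon\|\le2\|G0\|$, so $(I-G)x_\epsilon\to0$ as $\epsilon\to0$. By (15) again, $x_\epsilon$ is Cauchy, and its limit is a fixed point of $G$.

Now use Lemma 4 and restart at time $s$. From (11) and (15),
$$R_t\le\frac{3(1+\gamma^{-1})R_s}{\sqrt{\pi(V_{s,t}+1/8)}}.$$
With $s=2$ and Lemma 5, this gives strong convergence from every start when $\sigma_n\to\infty$. It also gives $L=L(\gamma)>0$ such that $R_t\le R_s/2$ whenever $t\ge s$ and $V_t\ge V_s+L$.

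For a standard start, put $t_0=0$, and let $t_{k+1}$ be the first $t>t_k$ with $V_t\ge V_{t_k}+L$, or infinity if there is none. The variance increases by at most $2$ in one step. Hence, for $t_k\le t<t_{k+1}$, we have $V_t\le(k+1)(L+2)$ and $R_t\le2^{-k}R_0$. This proves i with $c=(\ln2)/(L+2)$.

For ii, take $H=\mathbb C$. By Lemma 1 we may let $F_1$ and $F_2$ be multiplication by $\theta_1e^{-\mathrm i\phi_1}$ and $\theta_2e^{\mathrm i\phi_2}$. Then $x^*=0$, and the bound follows from (4) and (8). □

## 5. Lower bounds and examples

We turn to the case $\phi_1=\phi_2$. It occurs, for example, whenever the two inequalities have the same constants.

**Theorem 4.** *Consider the class $\mathcal P$ with $\theta_1\theta_2=1$ and $\phi_1=\phi_2=\phi$. For all parameter sequences in $[0,1]$ and every $n\ge1$, there is a uniquely solvable problem in $\mathcal P$, with $C=H=\mathbb R^4$, on which every standard start gives*
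$$\|x_n-F_1y_n\|\ge\frac1{\sqrt e}\min\Big\{2\sin\phi,\ \frac1{\sqrt{\sigma_n^2+1/4}}\Big\}\|x_1-x^*\|.\tag{16}$$

*Proof.* Identify $\mathbb R^4$ with the quaternions, and let $e_1,e_2$ be imaginary unit quaternions. By Lemma 1 we may let $F_i$ be left multiplication by $\theta_i(\cos\phi+e_i\sin\phi)$. Then $F_1F_2$ is left multiplication by a unit quaternion with real part
$$\cos\psi=\cos^2\phi-\langle e_1,e_2\rangle\sin^2\phi,\qquad\psi\in[0,\pi].$$
By choosing $e_1,e_2$ we can give $\beta=\sin(\psi/2)$ any value in $(0,\sin\phi]$. The only solution is then zero.

This quaternion lies in a copy of $\mathbb C$, and the quaternion norm is multiplicative. Therefore (4) and (8) give
$$\|x_n\|\ge(1-\beta^2)^{2\sigma_n^2}\|x_1\|,\qquad\|x_n-F_1y_n\|=2\beta\|x_n\|.\tag{17}$$
Choose $\beta=\min\{\sin\phi,(1+4\sigma_n^2)^{-1/2}\}$. Then $(1-\beta^2)^{2\sigma_n^2}\ge e^{-1/2}$, and (16) follows. □

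As $\sigma_n\to\infty$, the ratio of the bounds (14) and (16) tends to $2\sqrt{e/\pi}<1.87$.

**Corollary 1.** *Fix any class $\mathcal P$ with $\theta_1\theta_2=1$, and any $\alpha_n,\Theta_n\in[0,1]$. Algorithm 1 converges weakly to a solution, on every solvable problem in $\mathcal P$ and from every start, if and only if $\sigma_n\to\infty$.*

*Proof.* Sufficiency is Theorem 2. If $\phi_1\ne\phi_2$, necessity follows from part ii of Theorem 3. Otherwise it follows from (17) with one fixed $\beta\in(0,\sin\phi)$. □

When the angles coincide, no parameter rule restores strong convergence, even if it depends on the iterates. We prove this by keeping the algorithm close to Hundal's orbit. Transferring a counterexample between nearby evolutions is an idea used by Güler [8] for the proximal point method.

**Theorem 5.** *Consider the class $\mathcal P$ with $\theta_1\theta_2=1$ and $\phi_1=\phi_2=\phi$. It contains an infinite-dimensional problem with affine $T_1,T_2$, a bounded set $C$ and a unique solution, which has the following property. For every $\varepsilon>0$ there is a standard start with $x_1\ne x^*$ such that*
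$$\|x_n-x^*\|\ge(1-\varepsilon)\|x_1-x^*\|$$
*for all $n$ and all sequences $\alpha_n,\Theta_n\in[0,1]$.*

*Proof.* Take $A,B$ and $g_k=(\Pi_A\Pi_B)^kg_0$ from Lemma 3. After a shift of the index and a rescaling, $g_0\in A$ and $\|g_0\|=1$. Intersecting $A$ and $B$ with the closed unit ball does not change this orbit, so we assume that they are bounded. The norms $\|g_k\|$ decrease to a limit $g_\infty>0$.

*Step 1: the problem.* Regard $H=\ell^2_{\mathbb C}\times\mathbb C$ as a real Hilbert space. Put $\lambda=\theta_2e^{\mathrm i\phi}$, so that $\lambda^{-1}=\theta_1e^{-\mathrm i\phi}$. Let $C$ be the closed convex hull of $A\times\{1\}$ and $\lambda B\times\{-1\}$. For $\Lambda>0$, define
$$y-\rho_1T_1y=\lambda^{-1}y+(0,\Lambda),\qquad x-\rho_2T_2x=\lambda x-(0,\Lambda).$$
By Lemma 1 this problem belongs to $\mathcal P$.

If $w$ ranges over a bounded set and $\operatorname{Re}\zeta$ is large, then $\Pi_C(w,\zeta)=(\Pi_Aw,1)$. Indeed, the projection inequality holds at all points of $A\times\{1\}$. At $(\lambda b,-1)$ it reads
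$$\langle w-\Pi_Aw,\lambda b-\Pi_Aw\rangle-2(\operatorname{Re}\zeta-1)\le0,$$
which holds for large $\operatorname{Re}\zeta$. Likewise, $\Pi_C(w,\zeta)=(\Pi_{\lambda B}w,-1)$ when $-\operatorname{Re}\zeta$ is large.

Fix $\Lambda$ large enough. Then $F_1(C)\subset A\times\{1\}$, $F_2(C)\subset\lambda B\times\{-1\}$, and
$$F_2(u,1)=(\lambda\Pi_Bu,-1),\qquad F_1(\lambda v,-1)=(\Pi_Av,1),\qquad u\in A,\ v\in B.$$
Solutions therefore correspond to fixed points of $\Pi_A\Pi_B$. Because
$$\|\Pi_A\Pi_Bu\|^2\le\|u\|^2-\operatorname{dist}(u,B)^2,\tag{18}$$
the only such point is zero. Hence $x^*=(0,1)$.

From the standard start $x_1=(g_K,1)$, Algorithm 1 reduces to Algorithm 2 with $m=2$, $S_0=\Pi_A$, $S_1=\Pi_B$ and $u_0=(g_K,\Pi_Bg_K)$. Moreover, $\|x_n-x^*\|=\|u_{2n-2,0}\|$.

*Step 2: the orbit is slow.* Put $v_k=\|g_k-g_{k+1}\|$ and $D_k=\operatorname{dist}(g_k,B)$. The sequence $v_k$ is nonincreasing. Since $g_k\in A$, the projection inequality gives
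$$v_k^2\le D_k^2-\|g_{k+1}-\Pi_Bg_k\|^2\le D_k^2-D_{k+1}^2.$$
So $D_k$ is nonincreasing, and $\sum D_k^2\le1$ by (18). Thus $(i+1)v_{2i}^2\le D_i^2\le1/(i+1)$, and
$$v_k\le\frac2{k+1}.\tag{19}$$

*Step 3: following the orbit for one block.* Suppose that, at some time $s$ and for some $k\ge1$, both components of $u_s$ are within $\epsilon$ of those of $(g_k,\Pi_Bg_k)$. For an integer $l\ge0$, define $w_j$, $j\ge0$, by
$$w_{2i}=g_{k+(l-i)^+},\qquad w_{2i-1}=\Pi_Bw_{2i}.$$
Then $\|w_j-S_jw_{j+1}\|$ equals $v_k$ if $j=2i$ with $i\ge l$, and is zero otherwise. Consequently the numbers
$$E_{t,j}=\|u_{t,j}-w_j\|+v_k(\lceil j/2\rceil-l)^+$$
satisfy
$$E_{t,j}\le(1-a_{t,j})E_{t-1,j}+a_{t,j}E_{t-1,j+1},\qquad E_{s,j}\le\epsilon+v_k\big|\lceil j/2\rceil-l\big|.$$
Let $N^s_{t,j}$ denote $N_{t,j}$ for the walk stopped at time $s$. Iterating the first inequality gives
$$\|u_{t,j}-w_j\|\le\epsilon+v_k\,\mathbb E|N^s_{t,j}-l|.\tag{20}$$

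Put $M_t=\mathbb EN^s_{t,0}$. Then $M_s=0$ and $M_t\le\mathbb EN^s_{t,1}\le M_t+1$, so $0\le M_{t+1}-M_t\le1$. Apply (20) for $j=0,1$ with $l=\lfloor M_t\rfloor+j$. By part i of Lemma 5,
$$\mathbb E|N^s_{t,j}-l|\le\sqrt{M_t+1}+1.$$
As long as $M_t<k+1$, inequality (19) now shows that both components of $u_t$ are within
$$\epsilon+\frac{2(\sqrt{k+2}+1)}{k+1}\le\epsilon+\frac3{\sqrt k}$$
of those of $(g_{k'},\Pi_Bg_{k'})$, where $k'=k+\lfloor M_t\rfloor$. Either this holds for all $t\ge s$, or it holds up to and including the first time at which $M_t\ge k$. At that time $k'=2k$.

*Step 4: conclusion.* Start with $s=0$, $k=K$ and $\epsilon=0$, and apply Step 3 with $k=K,2K,4K,\dots$. Every $u_{t,0}$ lies within
$$\sum_{i\ge0}\frac3{\sqrt{2^iK}}\le\frac{11}{\sqrt K}$$
of some $g_k$. Hence $\|x_n-x^*\|\ge g_\infty-11/\sqrt K$, whatever the parameters. Since $\|x_1-x^*\|=\|g_K\|\to g_\infty$, it suffices to take $K$ large. □

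We now evaluate the criterion for several choices of parameters.

**I. The fastest possible growth.** The polynomial $P_n$ has degree at most $n-1$. Lemma 5 therefore gives $\sigma_n^2\le(n-1)/4$, with equality for $\alpha_n=\frac12$ and $\Theta_n=0$. In the setting of Theorem 4, no parameter sequences improve on the worst-case residual order $n^{-1/2}$ of the non-inertial method.

**II. Convergent parameters.** If $\alpha_n\to\alpha$ and $\Theta_n\to\Theta$ with $\alpha\Theta<1$, both recursions in (5) are eventually contractive. Passing to the limit gives
$$\frac{\sigma_n^2}n\to\frac{\alpha(1-\alpha\Theta)(1-\alpha+\alpha\Theta)}{(1+\alpha\Theta)^3}.$$
For $\alpha_n=1$, the non-inertial method has $\sigma_n=0$ and fails the criterion, while every constant $\Theta\in(0,1)$ satisfies it. Inertia can therefore produce convergence. On the other hand, the parameters $\alpha_n=0.9$, $\Theta_n=\frac{n-1}{n+2}$ used in [12, Section 5] give the limit $0.09/1.9^3$, compared with $0.09$ without inertia.

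**III. A logarithmic rate.** Let $\alpha_n=1$ and $\Theta_n=\frac{n-1}{n+2}$. By (5), the numbers $h_n=(n-1)n(n+1)\nu_n$ satisfy $h_{n+1}+h_n=n(n+1)(n+2)$. So $h_n$ is a cubic with leading coefficient $\frac12$ plus a multiple of $(-1)^n$, and $\nu_n=\frac12+O(1/n)$. Hence
$$\delta_{n+1}+\delta_n=b_n+\frac{3\delta_n}{n+2},\qquad b_n=\Theta_n(1-\Theta_n)\nu_n^2=\frac3{4n}+O(n^{-2}).$$
Recursion (5) also gives $|\delta_n|\le1$ and $\sigma_{n+1}^2\le\max\{\sigma_n^2,\sigma_{n-1}^2\}+b_n$, so $\sigma_n^2=O(\ln n)$. Summation by parts shows that $\sum\delta_n/(n+2)$ converges. Summing the displayed identity yields
$$\sigma_n^2=\tfrac38\ln n+O(1).$$
The criterion holds, but in the setting of Theorem 4 the worst-case residual has exact order $(\ln n)^{-1/2}$.

**IV. No local series test exists.** Let $\alpha_n=1$, and let $\Theta_n$ repeat the block
$$0,\ \underbrace{1,\dots,1}_{k},\ \tfrac12,\ \underbrace{1,\dots,1}_{l}.$$
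In (3), the entry $0$ produces a pair of consecutive polynomials $(P,zP)$, and each entry $1$ sends a pair $(p,q)$ to $(q,zp)$.

If $k$ is odd, the entry $\frac12$ averages two equal polynomials. All $P_n$ are then monomials, and $\sigma_n=0$. If $k$ and $l$ are even, each block multiplies $P$ by $(1+z)/2$ and a power of $z$, so $\sigma_n\to\infty$.

The choices $(k,l)=(2L,2L)$ and $(2L+1,2L-1)$ contain the same windows of length $L$, with the same frequencies. Hence the criterion is not equivalent to a condition $\sum_nf(\Theta_n,\dots,\Theta_{n+L-1})=\infty$, for any $L$ and any $f\ge0$.

**Remark 2.** The same polynomials give information away from the critical step sizes. Put $\theta=\theta_1\theta_2$. From a standard start, induction gives $\|x_n-x^*\|\le P_n(\theta)\|x_1-x^*\|$.

If $\theta<1$, Lemma 5 gives $P_n(\theta)\le e^{-(1-\theta)\tau_n}$, and (5) gives $2\tau_n\ge\sum_{k<n}\alpha_k$. So $\sum\alpha_n=\infty$ suffices for such starts, without the summability hypothesis of [12].

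If $\theta>1$ and $\phi_1=\phi_2$, the planar construction in Theorem 3 gives $F_1F_2=\theta I$. Since $P_n(\theta)\ge1$, no choice of parameters gives convergence on all of $\mathcal P$.

## 6. Conclusion

At critical step sizes, the inertial method of [12] is governed by the variance $\sigma_n^2$ defined through (5). Its divergence is sufficient for weak convergence on solvable general quasi-variational systems, and it is necessary on each critical class $\mathcal P$. On these classes, strong convergence survives when the two angles differ, with a worst-case error exponentially small in $\sigma_n^2$. When the angles coincide, the worst-case residual has order $1/(1+\sigma_n)$, and one problem prevents strong convergence for all parameter choices.

We have not determined the best Hilbert-space constant between (14) and (16), or the behavior of the method when $\theta_1\theta_2>1$ and $\phi_1\ne\phi_2$.
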